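# Transfer Learning for Nonparametric Contextual Dynamic Pricing under Unknown Posterior Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who enters a new market seldom knows whether demand there matches the demand recorded in older data. We study Lipschitz contextual pricing with $d\ge1$ covariates and horizon $T$, when the source and target markets may differ in both their covariate distributions and their reward functions. We propose Audited Transfer Pricing (ATP), which tests a price rule learned from the source on a few random neighbourhoods of the covariate space. Its regret is at most $1+o(1)$ times that of following the rule blindly, plus $\widetilde O(T^{2/(d+3)})$. However misleading the source is, it also keeps the target-only minimax rate $\widetilde O(T^{(d+2)/(d+3)})$. We then determine, up to logarithmic factors, the minimax regret in terms of the size, extent and geometric complexity of the drift, and the optimal trade-off when these are unknown. Every policy is matched, on all drift classes at once, by ATP with a suitable value of its one tuning parameter. Two phase transitions follow. Protection against arbitrary drift is free exactly when the effective source sample size is at most $T^{1+d}$, and adaptation to every drift class is free exactly when it is at most $T^{1+d/2}$.

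## 1 Introduction

Learning personalized prices without a parametric demand model is slow. With a Lipschitz reward function and $d$ covariates, the minimax regret over $T$ customers is of order $T^{(d+2)/(d+3)}$ (Slivkins, 2014). Data from an established market can reduce this cost. Building on Kpotufe and Martinet (2021) and Cai, Cai and Li (2024), Wang, Jiang, Zhao and Yu (2025) showed that $n_P$ source observations improve the rate to

$$
R_0=T\,(T+m)^{-\frac1{d+3}},\qquad m=(\kappa n_P)^{\frac{d+3}{d+3+\gamma}}. \tag{1}
$$

Here $\gamma$ and $\kappa$ describe how well the source covers covariates and prices. We call $m$ the effective source size.

The rate (1) requires the two markets to have the same reward function. This cannot be checked before entering the target market, and if it fails, relying on a large source can cause linear regret. Wang et al. (2025) left open the case of different reward functions, known as posterior drift. They asked how the discrepancy should be measured and how the source should then be used.

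Results in simpler models suggest that the seller needs a bound on the drift. For multi-armed bandits, Cheung and Lyu (2024) proved that, without one, no policy can improve on UCB when offline data are accurate while matching UCB when they are not. Lattimore (2015) established a similar obstruction for worst-case regret. For linear pricing with unknown bias, the policy of Zhang, Zhu and Xie (2025) gains from accurate data by giving up the optimal worst-case rate.

We show that nonparametric contextual pricing behaves differently, because checking a price rule costs far less revenue than learning one. Let $\varepsilon_Q=T^{-1/(d+3)}$. Finding $r$-optimal prices in one covariate cell of side $r$ costs regret of order $r^{-2}$, and learning from scratch pays this in all $r^{-d}$ cells. A pricing error of size $r\ge\varepsilon_Q$, however, exceeds the tolerable loss $T\varepsilon_Q$ only if it affects a fraction $\varepsilon_Q/r$ of customers. It is then revealed by about $r/\varepsilon_Q$ random cells, at a cost of $(r\varepsilon_Q)^{-1}\le T^{2/(d+3)}$. The exponent of this cost decreases with the dimension.

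### 1.1 List of contributions

Firstly, we give a policy that makes any price rule safe. For every covariate distribution, it nearly matches the rule up to an additive $\widetilde O(T^{2/(d+3)})$ and retains the target-only minimax rate (Theorem 1). It needs no knowledge of the drift, $\gamma$ or $\kappa$.

Secondly, we introduce drift profiles and find the minimax regret for each of them (Theorems 2 and 3). For example, suppose that the reward functions differ by at most $\delta$ outside an unknown union of $k$ boxes of volume $s$, and arbitrarily inside it. Up to logarithmic factors and an additive constant, the minimax regret is

$$
R_0+T\min\{\delta,\varepsilon_Q\}+\min\Big\{Ts^{1+\frac1d},\ (sT)^{\frac{d+2}{d+3}},\ sT^{\frac{d+2}{d+3}}+(ksT^2)^{\frac13}\Big\}. \tag{2}
$$

The rate (1) is the case $\delta=s=0$.

Thirdly, we solve the adaptation problem. Given any policy, ATP with a suitable budget performs as well on every drift class simultaneously, up to logarithmic factors (Corollary 4).

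Finally, we locate the effective source sizes, $T^{1+d}$ and $T^{1+d/2}$, beyond which safety and full adaptation stop being free (Corollary 5). All our lower bounds use purchase-or-not feedback with demand that is non-increasing in price.

### 1.2 Notation and organization

Let $\mathcal X=[0,1]^d$. Distances and balls $B(\cdot,r)$ refer to the $\ell_\infty$-norm, and cubes are axis-parallel. We take $T\ge2$ and set

$$\lambda=\lceil\log_2T\rceil+1,\qquad \mathcal R=\{2^{-j}:0\le j<\lambda\}.$$

The smallest scale in $\mathcal R$ lies in $(1/(2T),1/T]$. For $r\in\mathcal R$, let $\mathcal G_r$ be the partition of $\mathcal X$ into $r^{-d}$ dyadic cells of side $r$, let $x_G$ be the centre of a cell $G$, and let $\mathcal P_r=\{r,2r,\dots,1\}$. A set $A\subseteq\mathcal G_r$ of $|A|$ cells is identified with its union. The notation $\widetilde O$ hides constants and powers of $\log T$.

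Section 2 states the model, Section 3 describes the algorithm, and Section 4 gives the results. The Appendices contain further comparisons and all proofs.

## 2 Problem formulation

In round $t\le T$, a customer arrives with covariate $X_t\sim Q$, independently of the past. The seller posts $p_t\in[0,1]$ and receives revenue $Y_t\in[0,1]$. Given the past, $X_t$ and $p_t$, the mean of $Y_t$ is $f(X_t,p_t)$.

Before round one, the seller holds $n_P$ i.i.d. source triplets $(X^P_i,p^P_i,Y^P_i)$. The pair $(X_i^P,p_i^P)$ has law $\mu$, with covariate marginal $P_X$, and $Y_i^P\in[0,1]$ has conditional mean $f^P(X_i^P,p_i^P)$. Policies may be randomized. The regret of a policy $\pi$ is

$$
R_\pi=\sum_{t=1}^T\mathbb E\,\mathrm{gap}(X_t,p_t),\qquad \mathrm{gap}(x,p)=\max_{p'}f(x,p')-f(x,p).
$$

We keep the regularity conditions of Wang et al. (2025), but do not assume $f=f^P$.

**Assumption 1.** The functions $f,f^P:\mathcal X\times[0,1]\to[0,1]$ are $L$-Lipschitz, for a known $L\ge1$.

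**Assumption 2.** There are $\gamma\in[0,\infty)$, $\kappa\in[0,1]$ and positive constants $c_Q,C_Q,c_\gamma$ such that, for all $x\in\operatorname{supp}(Q)$ and $r\in(0,1]$,

$$
c_Qr^d\le Q(B(x,r))\le C_Qr^d,\qquad P_X(B(x,r))\ge c_\gamma r^\gamma Q(B(x,r)).
$$

Moreover, if $r\le1/2$ and $p\in[r,1-r]$, then $\mu(B(x,r)\times[p-r,p+r])\ge2\kappa rP_X(B(x,r))$.

The drift at $x$ is $\Delta(x)=\max_p|f(x,p)-f^P(x,p)|$. To describe where it occurs, fix a class $\mathcal C$ of Borel sets that contains all closed cubes and has finite VC dimension $v$. Boxes are the main example. Let $\mathcal C_k$ consist of the unions of at most $k$ members of $\mathcal C$, including the empty set. Let $\mathcal C_\infty$ consist of all Borel sets.

**Definition 1 (Drift profile).** A profile is a pair of non-increasing functions $s:(0,1]\to[0,1]$ and $k:(0,1]\to\{1,2,\dots,\infty\}$. The class $\mathcal I(s,k)$ consists of the instances satisfying Assumptions 1 and 2 such that, for each $u\in(0,1]$, the set $\{\Delta>u\}$ is contained in some $S_u\in\mathcal C_{k(u)}$ of volume at most $s(u)$.

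The sets $S_u$ are unknown to the seller. We write $R_\pi(s,k)$ for the supremum of $R_\pi$ over $\mathcal I(s,k)$.

**Example 1.** The profile $s\equiv0$ gives the covariate shift class $\mathcal I_0$, in which $f=f^P$. It is contained in every other class. The profile $s\equiv1$ allows arbitrary drift. The model behind (2) has $s(u)=1$ for $u<\delta$, $s(u)=s$ for $u\ge\delta$, and constant $k$.

## 3 Transfer learning algorithm

ATP starts from a price rule $p^0:\mathcal X\to[0,1]$. At each scale, it experiments in the cells of a few earlier customers to learn whether $p^0$ misprices them. It enlarges this audit only while the detected loss justifies the expense. It then relearns prices on a region fitted to the mispriced customers.

> **Algorithm 1: Audited Transfer Pricing (ATP)**
>
> **Input:** $T$, $L$, a budget $b\in[1,T]$, a price rule $p^0$ and code lengths $(\ell_r)_{r\in\mathcal R}$.
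>
> For $\tau=1,2,4,\dots$, epoch $\tau$ consists of rounds $\tau,\dots,2\tau-1$. In each epoch, reserve $\lambda$ consecutive slots for each scale. The slots are disjoint and have length $\lfloor\tau/\lambda^2\rfloor$. In the slots of scale $r$, do the following.
>
> 1. Set $n\leftarrow n_{\tau,r}:=\lfloor b\tau r^2/(4T)\rfloor$. If $n=0$, skip this scale.
> 2. *Audit.* In the next slot, probe every cell of $\mathcal G_r$ that contains one of $X_1,\dots,X_n$.
> 3. Let $\widehat A$ minimize $F_n$ in (5). If $F_n(\widehat A)>nr^{-2}$, double $n$ and return to Step 2.
> 4. *Repair.* In the next slot, probe every cell of $\widehat A$.
>
> Customers not used by a probe receive the default price. Stop after round $T$.

**A price rule from the source data.** For $r\in\mathcal R$, $G\in\mathcal G_r$ and $q\in\mathcal P_r$, consider the window $W=B((x_G,q),r)$. Let $N_W$ be the number of source observations in $W$ and $\bar Y_W$ their mean revenue. Set

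$$
\underline f(G,q)=\bar Y_W-\sqrt{(d+3)\lambda/N_W}-2Lr, \tag{3}
$$

with value $-\infty$ if $N_W=0$. The rule $p^0(x)$ returns the price $q$ of a pair maximizing (3), over all scales and all cells $G\ni x$. Ties are broken in a fixed order.

**Probing a cell.** A probe of $G\in\mathcal G_r$ sets the prices of the customers who arrive in $G$. Initially all prices in $\mathcal P_r$ are active. The probe runs phases $\eta=1,\frac12,\dots,r$. In phase $\eta$, it offers each active price to a batch of $8\lambda\eta^{-2}$ customers. It then drops the prices whose batch mean is more than $12L\eta$ below the largest one.

A completed probe *rejects* $p\in[0,1]$ if the smallest element of $\mathcal P_r$ that is at least $p$ was dropped. Its *winner* is the price with the largest mean in the last phase. A probe that is unfinished at the end of its slot is abandoned.

**Default prices.** Given $x$, consider all completed probes whose cell contains $x$. If none rejects $p^0(x)$, post $p^0(x)$. Otherwise, post the winner of a rejecting probe of smallest scale.

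**Choosing the region to repair.** Code lengths are functions $\ell_r$ from subsets of $\mathcal G_r$ to $[0,\infty]$ with

$$
\ell_r(\emptyset)=\ell_r(\mathcal G_r)=0,\qquad \sum_{A\subseteq\mathcal G_r}e^{-\ell_r(A)}\le3. \tag{4}
$$

After an audit of size $n$, call $X_i$, $i\le n$, *flagged* if the probe of its cell finished and rejected $p^0(X_i)$. Let $N_n(A)$ count the flagged customers outside $A$, and set

$$
F_n(A)=r^{-2}|A|+\frac{\tau r}{\lambda^3n}\big\{N_n(A)+\ell_r(A)\big\}. \tag{5}
$$

The first term represents the cost of repairing $A$. The second represents the loss left outside it.

Since $F_n(\emptyset)\le\tau r/8$, the size $n$ is doubled only if $n<\tau/8$. All audit sizes are therefore at most $\tau/4$. Hence $X_1,\dots,X_n$ have been observed before the epoch starts, and $\lambda$ slots suffice.

For the drift classes we use the following code. Draw $\xi$ uniformly from $[0,1)^d$, once. In each $G\in\mathcal G_r$, let $z_G$ be the lower corner plus $r\xi$, and define $A_r(S)=\{G:z_G\in S\}$. For $A\notin\{\emptyset,\mathcal G_r\}$, set

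$$
\ell_r(A)=\{1+v\log(1+r^{-d})\}\cdot\min\{k:A=A_r(S)\text{ for some }S\in\mathcal C_k\}. \tag{6}
$$

By the Sauer–Shelah lemma, $\mathcal C_k$ produces at most $(1+r^{-d})^{vk}$ non-empty sets $A_r(S)$, so (4) holds.

## 4 Minimax optimality

The first result applies to any price rule, however it was obtained. Let

$$g(x)=\mathrm{gap}(x,p^0(x)),\qquad H_r=\{x:g(x)>8Lr\},$$

and define

$$
\varphi_r=\min_{A\subseteq\mathcal G_r}\Big\{r^{-2}|A|+TrQ(H_r\setminus A)+\sqrt{T\ell_r(A)/r}\Big\},\qquad \psi_r=\min\Big\{TrQ(H_r),\frac{T}{br}\Big\}.
$$

**Theorem 1.** *Let $f$ be $L$-Lipschitz, let $Q$ be any distribution on $\mathcal X$, and let $p^0$ be any measurable price rule. For any code lengths satisfying (4) and any $b\in[1,T]$, the regret $R$ of Algorithm 1 satisfies both*

$$
R\le(1+C/\lambda)\,T\,\mathbb E g(X_1)+C\lambda^2b \tag{7}
$$

*and*

$$
R\le C\lambda^4\Big\{b+\sum_{r\in\mathcal R}(\varphi_r+\psi_r)\Big\}, \tag{8}
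$$

*where $C$ depends only on $L$.*

The choices $A=\emptyset$ and $A=\mathcal G_r$ give $\varphi_r\le\min\{Tr,r^{-(d+2)}\}$. Also $\psi_r\le\min\{Tr,T/(br)\}$. Summing these geometric series with $b=b_0:=T^{2/(d+3)}$ gives

$$
R\le\min\Big\{(1+C/\lambda)\,T\,\mathbb Eg(X_1)+C\lambda^2T^{\frac2{d+3}},\ \ C\lambda^4T^{\frac{d+2}{d+3}}\Big\}. \tag{9}
$$

The bound depends on the source only through $g$. Drift that leaves the source prices near-optimal is therefore harmless, whatever its size.

To state the rates for a profile, call $r\in(0,1]$ *admissible* if $r^d\le s(r)$. With suprema over admissible $r$, and $\sup\emptyset=0$, let

$$
\Phi(s,k)=\sup_r\min\Big\{Trs(r),\ r^{-(d+2)},\ s(r)r^{-(d+2)}+\sqrt{Tk(r)/r}\Big\},
$$

$$
\Psi_b(s)=\sup_r\min\Big\{Trs(r),\ \frac T{br}\Big\}.
$$

The three entries of $\Phi$ correspond to ignoring drift of size $r$, relearning everywhere, and locating the affected segment and relearning there. The term $\Psi_b$ is the loss from drift that a budget $b$ cannot detect.

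From now on, $\mathrm{ATP}_b$ denotes Algorithm 1 with the rule (3) and the code (6). Constants $c,C>0$ depend only on $d,L,v,\gamma,c_\gamma,c_Q$ and $C_Q$.

**Theorem 2.** *Let $b\in[1,T]$ satisfy $b\ge\min\{R_0,b_0\}$. Then, for every profile,*

$$
R_{\mathrm{ATP}_b}(s,k)\le C\lambda^6\big\{b+R_0+\Phi(s,k)+\Psi_b(s)\big\}.
$$

For the remaining results, assume $c_Q\le1$, $C_Q\ge2^d$ and $c_\gamma<1$. The first two conditions allow $Q$ to be uniform.

**Theorem 3.** *For every policy $\pi$ and every profile, the following hold.*

*(i) $R_\pi(s,k)\ge c\{R_0+\Phi(s,k)\}$.*

*(ii) If $R_\pi\le b$ on $\mathcal I_0$, then $R_\pi(s,k)\ge c\,\Psi_b(s)$.*

*Both bounds hold already for instances in which $Q$ is uniform and the revenue is the price times the indicator that the customer's valuation is at least the price.*

For arbitrary drift and $b\ge1$, we have $\Psi_b=T/\sqrt b$. Thus regret $b$ with a correct source forces regret of order $T/\sqrt b$ with some incorrect one, however large the source is.

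**Corollary 4.** *(i) For every profile,*

$$
c\{R_0+\Phi(s,k)\}\le\inf_\pi R_\pi(s,k)\le C\lambda^6\{1+R_0+\Phi(s,k)\}.
$$

*For the segment model of Example 1, $R_0+\Phi$ is of order (2).*

*(ii) For every policy $\pi$ there is a budget $b$ such that, for all profiles simultaneously,*

$$
R_{\mathrm{ATP}_b}(s,k)\le C\lambda^6\{1+R_\pi(s,k)\}.
$$

Part (ii) reduces the choice of a policy to one number, the regret that the seller accepts when the source is correct.

**Corollary 5.** *Let $m\asymp T^\alpha$ for a fixed $\alpha\ge0$, and let $T\to\infty$.*

*(i) There is a policy with regret $\widetilde O(1+R_0)$ on $\mathcal I_0$ and $\widetilde O(T^{(d+2)/(d+3)})$ under arbitrary drift if and only if $\alpha\le1+d$. In that case the budget $b_0$ suffices.*

*(ii) There is a policy with regret $\widetilde O(1+R_0+\Phi(s,k))$ uniformly over all profiles if and only if $\alpha\le1+d/2$. In that case the budget $b_1=T^{(d+4)/(2d+6)}$ suffices.*

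Neither budget depends on $\gamma$ or $\kappa$. Transfer begins to help at $m\asymp T$. From there up to $m\asymp T^{1+d}$, a seller who distrusts the source obtains the same rate from correct data as one who trusts it. Formally setting $d=0$ closes this range, in line with the negative results for problems without covariates.

## 5 Conclusion

We have characterized the value of source data for Lipschitz contextual pricing under posterior drift, whether or not the drift profile is known. Over a polynomially wide range of source sizes, the assumption of equal reward functions can be replaced by an audit whose cost does not affect the rate.

Several questions remain. We have not optimized the logarithmic factors or evaluated ATP numerically. The minimization in (5) need not be efficient for a general class $\mathcal C$, although (9) only requires comparing $\emptyset$ with $\mathcal G_r$. Our results also do not cover the choice among several sources with different drift profiles.

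# Appendices

## A Comparisons with existing results and techniques

- **Structured drift.** Zhang, Chen and Yan (2025) treat pricing with a known valuation noise law, a common covariate distribution, and utility differences that are sparse or small in an RKHS norm. Chen, Chen and Zhang (2026) treat sparse preference shifts in assortment and pricing. Here demand is nonparametric in both covariates and price, and the covariate distributions may differ.

- **Unknown drift.** Zhang, Zhu and Xie (2025) obtain, for linear demand and a chosen $a<1/2$, regret $\widetilde O(T^a)$ under sufficiently small bias and $\widetilde O(T^{1-a})$ in general. Their second rate exceeds the target-only rate $\sqrt T$, whereas (9) retains the target-only rate. The impossibility theorem of Cheung and Lyu (2024) concerns instance-dependent regret without covariates, so it does not conflict with (9). Reeve et al. (2021) adapt to locally varying drift in classification, where there is no exploration cost.

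- **Upper bound techniques.** The closest idea is that of Backurs et al. (2020), following Blum and Hu (2018). They estimate the error of the best Lipschitz predictor by learning locally at a few random points. Kong et al. (2019) and Foster et al. (2019) exploit the fact that values can be easier to estimate than policies in linear contextual bandits. Spreading a budget evenly across scales is Levin's work investment strategy (see Goldreich, 2017). We also use phased elimination (Auer and Ortner, 2010), pessimism (Jin et al., 2021) and code length penalties (Barron and Cover, 1991).

- **Lower bound techniques.** We combine the averaging argument of Auer et al. (2002), equal-revenue demand as in Kleinberg and Leighton (2003), and a favoured action as in Lattimore (2015). Hiding a perturbation in one of many covariate regions appears in Gur et al. (2022). The source design used for $R_0$ follows Kpotufe and Martinet (2021) and Wang et al. (2025).

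## B Proof of Theorem 1

### B.1 Proof of Theorem 1

Call $G\in\mathcal G_r$ *heavy* in epoch $\tau$ if $Q(G)\ge64\lambda^3r^{-3}/\tau$, and *light* otherwise. Let $H'_{\tau,r}$ be the part of $H_{2r}$ lying in heavy cells of $\mathcal G_r$. This set is deterministic.

Let $\mathcal N_{\tau,r}$ be the set of positive numbers $2^in_{\tau,r}\le\tau/4$, $i\ge0$. It contains every possible audit size and has at most $\lambda$ elements. Write $\widehat Q_n$ for the empirical law of $X_1,\dots,X_n$. Let $\mathcal E$ be the event in Lemma 6. Its complement contributes at most a constant to the regret.

Let $n^*$ be the size of the last audit started at $(\tau,r)$, and put $\beta_{\tau,r}=n^*r^{-2}$. If there is no such audit, put $\beta_{\tau,r}=0$. There are at most $\lambda$ epochs, and $\sum_\tau\tau\le2T$.

**Step 1: The size of the audits.** Fix $A\subseteq\mathcal G_r$. On $\mathcal E$, every flagged customer lies in $H_r$, by Lemma 7. If $n^*>n_{\tau,r}$, the audit of size $n=n^*/2$ did not stop. Hence $y=nr^{-2}$ satisfies

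$$
y<F_n(A)\le r^{-2}|A|+\lambda^{-3}\tau r\,\widehat Q_n(H_r\setminus A)+\frac{\tau\ell_r(A)}{ry}.
$$

The inequality $y\le a_1+a_2/y$ implies $y\le a_1+\sqrt{a_2}$. Bound $\widehat Q_n$ by its sum over $n\in\mathcal N_{\tau,r}$, include the case $n^*=n_{\tau,r}$, and take expectations. This gives

$$
\mathbb E[\beta_{\tau,r}\mathbf 1_{\mathcal E}]\le\frac{b\tau}{4T}+2\Big\{r^{-2}|A|+\lambda^{-2}\tau rQ(H_r\setminus A)+\sqrt{\tau\ell_r(A)/r}\Big\}. \tag{10}
$$

Minimizing over $A$ and summing, we obtain

$$
\sum_{\tau,r}\mathbb E[\beta_{\tau,r}\mathbf 1_{\mathcal E}]\le\lambda b+2\lambda\sum_r\varphi_r. \tag{11}
$$

**Step 2: The cost of probes, and proof of (7).** The audits at $(\tau,r)$ start at most $2n^*$ probes. The stopping rule gives $|\widehat A|\le n^*$, so the repair starts at most $n^*$ more. By Lemma 7, on $\mathcal E$ their total regret is at most $C\lambda\beta_{\tau,r}$.

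Apply (10) with $A=\emptyset$, and use $\sum_rr\mathbf 1\{g(x)>8Lr\}\le g(x)$. The expected regret of all probes on $\mathcal E$ is then at most

$$C\lambda^2b+C\lambda^{-1}T\,\mathbb Eg(X_1).$$

By Lemma 7, a default price for $X_t$ has gap at most $g(X_t)$ on $\mathcal E$. This proves (7).

**Step 3: The region left unrepaired.** Consider an epoch $\tau$ that is completed by round $T$. Let $D_{\tau,r}$ be the part of $H_{2r}$ lying in cells of $\mathcal G_r$ that have no completed probe by the end of this epoch.

First consider light cells. For every $A$, their intersection with $H_{2r}$ has mass at most $Q(H_r\setminus A)+64\lambda^3r^{-3}|A|/\tau$. They therefore contribute at most $64\lambda^3\varphi_r$ to $\tau rQ(D_{\tau,r})$.

Next consider heavy cells, and suppose $n_{\tau,r}\ge1$. On $\mathcal E$, every probe of a heavy cell finishes. So every audited customer in $H'_{\tau,r}$ is flagged, and the heavy part of $D_{\tau,r}$ lies in $H'_{\tau,r}\setminus\widehat A$. Lemma 6(c), the stopping rule and $n_{\tau,r}\ge b\tau r^2/(8T)$ give

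$$
\tau rQ(H'_{\tau,r}\setminus\widehat A)\le2\lambda^3F_{n^*}(\widehat A)+\frac{8\lambda\tau r}{n^*}\le2\lambda^3\beta_{\tau,r}+\frac{64\lambda T}{br}.
$$

If instead $n_{\tau,r}=0$, the heavy contribution is at most $\tau r<4T/(br)$. In both cases it is also at most $TrQ(H_r)$. Thus, on $\mathcal E$,

$$
\tau rQ(D_{\tau,r})\le64\lambda^3\varphi_r+2\lambda^3\beta_{\tau,r}+64\lambda\psi_r. \tag{12}
$$

**Step 4: Proof of (8).** Work on $\mathcal E$. Suppose that a customer $x$ in epoch $2\tau$ receives a default price with gap $e>16L/T$. Let $r$ be the largest scale with $e>16Lr$. Since $e\le1$, we have $r<1$, and so $e\le32Lr$. By Lemma 7, $g(x)\ge e$ and the scale-$r$ cell of $x$ has no completed probe. Hence $x\in D_{\tau,r}$.

Every default price in epoch $2\tau$ therefore has gap at most

$$
16L/T+32L\sum_rr\,\mathbf 1\{X_t\in D_{\tau,r}\}.
$$

This epoch has at most $2\tau$ rounds, and its covariates are independent of $D_{\tau,r}$. The first epoch has one round. The expected regret from default prices is thus at most

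$$C+C\sum_{\tau,r}\tau r\,\mathbb EQ(D_{\tau,r}).$$

Use (12) on $\mathcal E$ and $Q(D_{\tau,r})\le1$ on its complement. Add the probing cost from Step 2 and apply (11). This gives (8). ∎

### B.2 Auxiliary results

**Lemma 6.** *With probability at least $1-3T^{-3}$, all of the following hold.*

*(a) In every completed batch of a phase $\eta$, the average of $Y_t-f(X_t,p_t)$ is at most $\eta/2$ in absolute value.*

*(b) In every completed epoch, each heavy cell of scale $r$ receives at least $16\lambda r^{-3}$ customers in each slot reserved for $r$.*

*(c) For all $\tau$, $r$, $n\in\mathcal N_{\tau,r}$ and $A\subseteq\mathcal G_r$,*

$$
nQ(H'_{\tau,r}\setminus A)\le2\big\{n\widehat Q_n(H'_{\tau,r}\setminus A)+\ell_r(A)+4\lambda\big\}.
$$

*Proof.* (a) Whether a round belongs to a batch is decided before its revenue is seen. The noise terms of the batch starting at a given round, padded with zeros if it is unfinished, are therefore martingale differences with conditional range of length one. The Azuma–Hoeffding inequality gives failure probability at most $2e^{-4\lambda}$. There are $T$ possible starting rounds.

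(b) If a heavy cell exists, slots have length at least $\tau/(2\lambda^2)$. The number of arrivals in that cell during a slot is then binomial with mean at least $32\lambda r^{-3}$. Chernoff's bound gives failure probability at most $e^{-4\lambda}$. There are at most $\lambda^3$ slots, each with at most $T/(64\lambda^3)$ heavy cells.

(c) If $Z\sim\mathrm{Bin}(n,q)$, then $\mathbb Ee^{-Z}\le e^{-nq/2}$. By Markov's inequality, the claim fails for a given $(\tau,r,n,A)$ with probability at most $e^{-\ell_r(A)-4\lambda}$. By (4), the total is at most $3\lambda^3e^{-4\lambda}$.

Since $e^\lambda\ge2T$ and $\lambda^3e^{-\lambda}\le2$, each part fails with probability at most $T^{-3}$. ∎

**Lemma 7.** *A probe of $G\in\mathcal G_r$ uses at most $16\lambda r^{-3}$ customers. Under Lemma 6(a), the sum of their gaps is at most $512L\lambda r^{-2}$. If the probe is completed, then for all $x\in G$ and $p\in[0,1]$:*

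- *if $p$ is rejected, then $\mathrm{gap}(x,p)>8Lr$;*
- *if $p$ is not rejected, then $\mathrm{gap}(x,p)\le16Lr$;*
- *the winner has gap at most $4Lr$ at $x$.*

*Consequently, the default price at $x$ has gap at most $g(x)$. It has gap at most $16Lr$ once the scale-$r$ cell of $x$ has a completed probe.*

*Proof.* The length of the probe is at most $r^{-1}\sum_\eta8\lambda\eta^{-2}\le16\lambda r^{-3}$.

Let $\nu(q)=f(x_G,q)$ and $\nu^*=\max_{q\in\mathcal P_r}\nu(q)$. If $x\in G$ and $p$ rounds up to $q\in\mathcal P_r$, the Lipschitz condition gives

$$
|\mathrm{gap}(x,p)-\{\nu^*-\nu(q)\}|\le2Lr. \tag{13}
$$

In phase $\eta$, the batch mean of $q$ is within $\eta/2+Lr/2\le L\eta$ of $\nu(q)$. A dropped price therefore has $\nu^*-\nu(q)>10L\eta$, so a maximizer of $\nu$ is never dropped. It follows that a surviving price has $\nu^*-\nu(q)\le14L\eta$, and that the winner has $\nu^*-\nu(q)\le2Lr$. Together with (13), this proves the three listed claims.

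Prices offered in phase $\eta$ have gap at most $32L\eta$. Their gaps therefore sum to at most $r^{-1}\sum_\eta256L\lambda/\eta\le512L\lambda r^{-2}$.

Finally, $p^0(x)$ is replaced only by the winner of a rejecting probe, of scale $r'$ say. The new gap is at most $4Lr'<g(x)$. Now take any completed probe of scale $r$ whose cell contains $x$. If it does not reject $p^0(x)$, then $g(x)\le16Lr$. If it does, then $r'\le r$. In both cases the default gap is at most $16Lr$. ∎

## C Proof of Theorem 2

### C.1 Proof of Theorem 2

Condition on source data for which the conclusion of Lemma 8 holds. The complementary event contributes at most one to the regret. We apply (8) for each value of $\xi$ and then average over $\xi$.

**Step 1: Scales $r\le\bar\varepsilon$.** Here

$$\varphi_r\le T\min\{\bar\varepsilon,\varepsilon_Q\},\qquad\psi_r\le T\min\{\bar\varepsilon,b^{-1/2}\}.$$

If $m\ge T$, then $T\bar\varepsilon\le C(\lambda R_0+1)$. If $m<T$, then $R_0\ge T\varepsilon_Q/2\ge b_0/2$. The condition on $b$ then gives $b\ge b_0/2$, so $Tb^{-1/2}\le4R_0$. In both cases,

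$$\varphi_r+\psi_r\le C(\lambda R_0+1).$$

**Step 2: Scales $r>\bar\varepsilon$.** If $Q(H_r)=0$, then $\varphi_r=\psi_r=0$. Otherwise, take any $x\in H_r\cap\operatorname{supp}(Q)$. By Lemma 8,

$$8Lr<g(x)\le2\Delta(x)+\bar\varepsilon,$$

so $\Delta(x)>3Lr$. Since $\Delta$ is $2L$-Lipschitz, it exceeds $r$ on the whole scale-$r$ cell of $x$. That cell is therefore contained in $S_r$.

It follows that $r$ is admissible and that $Q(H_r\setminus A_r(S_r))=0$. Moreover, at most $s(r)r^{-d}$ cells meet $H_r\cap\operatorname{supp}(Q)$, and each has mass at most $C_Qr^d$. Hence $Q(H_r)\le C_Qs(r)$, which gives $\psi_r\le C\Psi_b(s)$.

Each $z_G$ is uniform on $G$, so $\mathbb E_\xi|A_r(S_r)|\le s(r)r^{-d}$. By (6), $\ell_r(A_r(S_r))\le C\lambda k(r)$. The three choices $A=\emptyset$, $A=\mathcal G_r$ and $A=A_r(S_r)$ now yield

$$\mathbb E_\xi\varphi_r\le C\sqrt\lambda\,\Phi(s,k).$$

Summing over the $\lambda$ scales in (8) completes the proof. ∎

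### C.2 Auxiliary results

**Lemma 8.** *Let $\bar\varepsilon=C(\lambda m^{-1/(d+3)}+1/T)$ for a sufficiently large $C$, with $\bar\varepsilon=\infty$ if $m=0$. With probability at least $1-T^{-3}$,*

$$\max_pf^P(x,p)-f^P(x,p^0(x))\le\bar\varepsilon\quad\text{for all }x\in\operatorname{supp}(Q).$$

*Proof.* There are at most $2(2T)^{d+1}$ windows. Condition on the source covariates and prices, and apply Hoeffding's inequality. For each non-empty window, except with probability $2e^{-2(d+3)\lambda}$, all $x\in G$ satisfy

$$
0\le f^P(x,q)-\underline f(G,q)\le4Lr+2\sqrt{(d+3)\lambda/N_W}. \tag{14}
$$

If $x\in G\cap\operatorname{supp}(Q)$, then $W$ contains $B(x,r/2)\times[q-r,q]$. With $c_0=2^{-d-\gamma}c_\gamma c_Q$, Assumption 2 gives

$$
\mathbb EN_W\ge c_0\kappa n_Pr^{d+1+\gamma}=c_0\big(rm^{1/(d+3)}\big)^{d+3+\gamma}r^{-2}.
$$

Set $C_0=\max\{1,16(d+3)/c_0\}$, and let $r$ be the smallest scale with $rm^{1/(d+3)}\ge C_0\lambda$. If there is none, then $\bar\varepsilon\ge1$ and the claim is trivial.

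At this scale, $\mathbb EN_W\ge16(d+3)\lambda r^{-2}$. By Chernoff's bound, $N_W$ is at least half of this value, except with probability $e^{-2(d+3)\lambda}$. The failure probabilities over all windows sum to at most $T^{-3}$.

Now round a maximizer of $f^P(x,\cdot)$ up to $q\in\mathcal P_r$, and let $G\in\mathcal G_r$ contain $x$. By (14) and the definition of $p^0$,

$$f^P(x,p^0(x))\ge\underline f(G,q)\ge\max_pf^P(x,p)-6Lr.$$

Finally, $r\le\max\{2C_0\lambda m^{-1/(d+3)},1/T\}$. ∎

## D Proof of Theorem 3

### D.1 Proof of Theorem 3

**Step 1: Constructing the instances.** Let $Q$ be uniform. Given $r\in(0,1]$, set $\epsilon=r/256$ and $K=4\lceil1/r\rceil$. Split $(1/2,1]$ into equal intervals $I_1,\dots,I_K$, whose length lies in $[r/16,r/8]$. Define

$$
f_0(p)=\min\{p,\tfrac14\}+\min\big\{\epsilon,\tfrac14\operatorname{dist}(p,[\tfrac14,\tfrac12]^c)\big\}.
$$

This function has maximum $1/4+\epsilon$ and equals $1/4$ on $[1/2,1]$. For a cube $V\subseteq\mathcal X$ of side $h\ge r/2$ and an index $a\le K$, define the *spike*

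$$
\Lambda_{V,a}(x,p)=\min\big\{2\epsilon,\ \tfrac14\operatorname{dist}(p,I_a^c),\ \tfrac14\operatorname{dist}(x,V^c)\big\}.
$$

Complements are taken in $\mathbb R$ and $\mathbb R^d$. The *core* of $V$ is the concentric cube of side $h/2$. For $x$ in the core, the spike equals $2\epsilon$ at the midpoint of $I_a$.

Each reward function below is $f_0$ plus spikes over cubes with disjoint interiors. It is 1-Lipschitz on $\{p\le1/2\}$ and on $\{p\ge1/2\}$, and hence everywhere.

The demand $f(x,p)/p$ equals one for $0<p\le1/4$. It is non-increasing for $p\ge1/4$, because there $p\,\partial_pf\le1/4\le f$ almost everywhere. It is therefore the probability that a random valuation is at least $p$. In both markets, we let the revenue be $p$ times the purchase indicator.

On $p>1/2$, all purchase probabilities lie in $[1/4,3/4]$, and a spike changes them by at most $4\epsilon$. Adding a spike therefore creates Kullback–Leibler divergence at most $100\epsilon^2$ for each observation in $V\times I_a$, and none for other observations.

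**Step 2: A product bound.** Take $J$ groups of $n$ cubes of side $h\ge r/2$, all with disjoint interiors. Independently for each group, add no spike with probability $1/2$, and otherwise add one spike with $(V,a)$ uniform.

Suppose that the source condition in Lemma 9 holds. Apply that lemma to each group, conditionally on the other groups. Regret is additive over the groups, so the Bayes regret is at least

$$
cJ\min\{nr^{-2},\,Trh^d\}. \tag{15}
$$

**Step 3: The term $\Phi$.** Let $\mu$ be uniform and $f^P=f_0$, so that the source law does not depend on the spikes. Fix an admissible $r$, and abbreviate $s=s(r)$ and $k=k(r)$.

The drift is smaller than $r$, and profiles are non-increasing. An instance therefore belongs to the class whenever its spikes lie over a union of at most $k$ cubes with volume at most $s$.

First, split one cube of volume $s$ into $J=\lceil s^{1/d}/r\rceil^d$ cubes, whose side $h$ lies in $[r/2,r]$. With $n=1$, (15) gives

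$$
c\min\{sr^{-(d+2)},\,Trs\}. \tag{16}
$$

Second, let $M=\min\{Trs,\ r^{-(d+2)},\ \sqrt{Tk/r}\}$, and choose

$$
\sigma=\max\Big\{\frac M{Tr},r^d\Big\},\qquad J=\min\{k,\lfloor\sigma r^{-d}\rfloor\},\qquad h=\frac1{\lceil(J/\sigma)^{1/d}\rceil},\qquad n=\lfloor1/\sigma\rfloor.
$$

Then $\sigma\le s$, $h\ge r/2$ and $2^{-d}\sigma\le Jh^d\le\sigma$. The grid of side $h$ has at least $Jn$ cubes, so the groups exist. At most $J\le k$ cubes carry a spike, and their volume is at most $s$. The bound (15) is at least

$$c\min\{J/(\sigma r^2),\,Tr\sigma\}.$$

We have $Tr\sigma\ge M$. If $J=\lfloor\sigma r^{-d}\rfloor$, then $J/(\sigma r^2)\ge r^{-(d+2)}/2\ge M/2$. Otherwise $J=k$ and $\sigma=M/(Tr)$, so $J/(\sigma r^2)=Tk/(Mr)\ge M$. The regret is thus at least $cM$.

The expression defining $\Phi$ at $r$ is at most $M$ plus the minimum in (16). Taking the supremum over $r$ proves $R_\pi(s,k)\ge c\Phi$.

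**Step 4: The term $R_0$.** Choose a constant $C_1>4$ with $(1-4/C_1)^d\ge c_\gamma$. Set

$$N=\lceil C_1(T+m)^{1/(d+3)}\rceil,\qquad r=h=1/(2N).$$

Split $\mathcal X$ into $N^d$ cubes of side $2r$. Each contains a concentric cube of side $r$, and these inner cubes form $J=N^d$ groups with $n=1$. Take $f^P=f$.

Let $P_X$ have density $(C_1r)^\gamma\le1$ on the inner cubes. Elsewhere, give it the constant density that makes each large cube have mass $N^{-d}$. Draw source prices independently of the covariates, with density $\kappa$ on $(1/2,1]$ and $2-\kappa$ on $[0,1/2]$.

We check Assumption 2. The price condition holds because the density is at least $\kappa$. For a ball $B$ of radius $\rho\le C_1r$, we have $P_X(B)\ge(C_1r)^\gamma Q(B)\ge\rho^\gamma Q(B)$. If $C_1r<\rho\le1$, then $B\cap\mathcal X$ is a box with sides at least $\rho$. Whole large cubes fill at least a fraction $(1-4/C_1)^d$ of it, so $P_X(B)\ge c_\gamma Q(B)$.

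Adding one spike changes the source law by Kullback–Leibler divergence at most

$$
n_P(C_1r)^\gamma r^d\cdot\frac{\kappa r}8\cdot100\epsilon^2\le C_1^\gamma\kappa n_Pr^{d+3+\gamma}\le\frac1{16}.
$$

Hence (15) applies. Since $Tr^{d+3}\le1$, it gives regret at least $cTr\ge c'R_0$ on $\mathcal I_0$. Together with Step 3, this proves (i).

**Step 5: Proof of (ii).** Again let $\mu$ be uniform and $f^P=f_0$. Fix an admissible $r$.

Suppose first that $4br^{d+2}\le1$. Set

$$\sigma=\min\{s(r),1/(4br^2)\}\ge r^d,\qquad h=1/\lceil\sigma^{-1/d}\rceil\ge r/2.$$

Use one group consisting of all $n=h^{-d}\ge4br^2$ grid cubes. The instance without spikes lies in $\mathcal I_0$, so its regret is at most $b\le n/(2r^2)$. By Lemma 9, some instance with one spike has regret at least

$$cTr\sigma\ge c'\min\{Trs(r),\,T/(br)\}.$$

This instance belongs to $\mathcal I(s,k)$, since $h^d\le s(r)$.

If $4br^{d+2}>1$, apply the same argument at $r'=(4b)^{-1/(d+2)}<r$. This scale is admissible, and there $\sigma=(r')^d=1/(4b(r')^2)$. The resulting bound is $cT/(br')\ge cT/(br)$. Taking the supremum over $r$ proves (ii). ∎

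### D.2 Auxiliary results

**Lemma 9.** *In the setting of Step 1, take a group of $n$ cubes of side $h\ge r/2$ with disjoint interiors. Let $\theta_0$ be an instance whose target reward equals $f_0$ over these cubes. For each cube $V$ of the group and each $a\le K$, let $\theta_{V,a}$ be an instance whose target reward is obtained by adding $\Lambda_{V,a}$. Suppose that the Kullback–Leibler divergence from the source law under $\theta_0$ to that under each $\theta_{V,a}$ is at most $1/16$.*

*Let $R'$ denote the regret incurred on customers in the group. If $R'(\theta_0)\le n/(2r^2)$, then*

$$
\frac1{nK}\sum_{V,a}R'(\theta_{V,a})\ge2^{-d-9}\,Trh^d.
$$

*Proof.* Let $N_{V,a}$ count the rounds with $(X_t,p_t)\in V\times I_a$. Under $\theta_0$, each such round has gap $\epsilon$, so $\epsilon\sum_{V,a}\mathbb E_0N_{V,a}\le R'(\theta_0)$. Apply the chain rule to the joint law of the source data, the policy's random seed and the target history:

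$$
\frac1{nK}\sum_{V,a}\mathrm{KL}(\mathbb P_0,\mathbb P_{V,a})\le\frac1{16}+\frac{100\epsilon R'(\theta_0)}{nK}\le\frac18.
$$

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Let $w_t^{V,a}\in[0,1]$ be the probability, given everything before round $t$, that the policy posts a price in $I_a$ to a customer drawn uniformly from the core of $V$. Since $\sum_aw_t^{V,a}\le1$ for each $V$,

$$
\frac1{nK}\sum_{V,a}\mathbb E_{V,a}w_t^{V,a}\le\frac1K+\frac14\le\frac12.
$$

Under $\theta_{V,a}$, a customer in the core of $V$ has optimal revenue $1/4+2\epsilon$, while any price outside $I_a$ earns at most $1/4+\epsilon$. The core has mass $(h/2)^d$. The average regret is therefore at least $T(h/2)^d\epsilon/2$. ∎

## E Proofs of the corollaries

### E.1 Proof of Corollary 4

**Part (i).** The lower bound is Theorem 3(i). For the upper bound, apply Theorem 2 with $b=\max\{1,R_0,\Phi\}\le T$. It suffices to show that $\Psi_b\le2b$.

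Take an admissible $r$ with $Trs(r)>2b$, and put $r'=2b/(Ts(r))<r$. Then $r'$ is admissible and $Tr's(r')\ge2b>\Phi$. By the definition of $\Phi$, one of two cases holds.

- If $(r')^{-(d+2)}\le b$, then $T/(br')\le T(r')^{d+1}\le Tr's(r)=2b$.
- If $\sqrt{T/r'}\le b$, then $T/(br')\le b$.

In both cases $T/(br)\le2b$, as required.

For the segment model, the scales $r<\delta$ contribute $T\min\{\delta,\varepsilon_Q\}$ to $\Phi$. The expression defining $\Phi$ is monotone in $s(r)$. Hence $\Phi$ is the maximum of this contribution and the value for the constant profile $(s,k)$.

For a constant profile with $s>0$, the first entry $Trs$ increases in $r$ and the other two decrease. It meets the second at $r=(sT)^{-1/(d+3)}$ and the third at $r\asymp\varepsilon_Q+\{k/(Ts^2)\}^{1/3}$. Admissibility requires $r\le s^{1/d}$. The supremum is $Ts$ times the smallest of these three radii, which gives (2).

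**Part (ii).** Let $b_\pi$ be the worst-case regret of $\pi$ on $\mathcal I_0$, and set $b=\max\{1,R_0,b_\pi\}\le T$. Since $\mathcal I_0\subseteq\mathcal I(s,k)$, we have $b_\pi\le R_\pi(s,k)$. By Theorem 3, each of $R_0$, $\Phi$ and $\Psi_b$ is at most $CR_\pi(s,k)$. Theorem 2 gives the claim. ∎

### E.2 Proof of Corollary 5

By (1), $b_0=O(R_0)$ exactly when $\alpha\le1+d$, and $b_1=O(R_0)$ exactly when $\alpha\le1+d/2$. Beyond each threshold, $1+R_0$ is smaller than the corresponding budget by a positive power of $T$.

**Part (i).** Every profile has $\Phi\le T\varepsilon_Q$ and $\Psi_{b_0}\le T\varepsilon_Q$, and both terms vanish for $\mathcal I_0$. Theorem 2 gives sufficiency.

If $\alpha>1+d$, a policy with regret $\widetilde O(1+R_0)$ on $\mathcal I_0$ satisfies the hypothesis of Theorem 3(ii) with $b=b_0T^{-\zeta}\ge1$, for some $\zeta>0$ and all large $T$. Its worst-case regret under arbitrary drift is then at least $cT/\sqrt b=cT^{\zeta/2}\,T\varepsilon_Q$.

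**Part (ii).** Note that $b_1^2=T/\varepsilon_Q$. If $r\ge\varepsilon_Q$, then $T/(b_1r)\le b_1$. If $r<\varepsilon_Q$ is admissible, then $Tr\le r^{-(d+2)}$, so $Trs(r)$ is the smallest entry in the definition of $\Phi$. Hence $\Psi_{b_1}\le\max\{b_1,\Phi\}$ for every profile, and Theorem 2 gives sufficiency.

If $\alpha>1+d/2$, a policy with the stated guarantee has regret at most $b=b_1T^{-\zeta}$ on $\mathcal I_0$, for some $\zeta>0$ and all large $T$. Consider the constant profile $s=\varepsilon_Q^{d/2}$, $k=1$. By (2), it has $1+R_0+\Phi=O(b_1)$. On the other hand,

$$
\Psi_b(s)=\min\big\{Ts^{1+1/d},\,T\sqrt{s/b}\big\}=b_1\min\big\{\varepsilon_Q^{-1/2},\,T^{\zeta/2}\big\}.
$$

This exceeds $b_1$ by a positive power of $T$, so Theorem 3(ii) contradicts the guarantee. ∎
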